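# Arithmetic Bottleneck: An Inverse Sigmoid Lets Recurrent Networks Forecast $3^t$ but Not $e^t$

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network with an activation bottleneck can produce unbounded output if an inverse sigmoid follows the bottleneck. We determine what this repair achieves when the network runs on its bounded state and the inverse sigmoid decodes the forecasts. A linearly recurrent sequence can be forecast with bounded error if and only if the roots of its growing terms are algebraic numbers. With one inverse-sigmoid unit, the reduced rational growth factor $p/q>1$ needs exactly $\lceil \log p/\log(p/q)\rceil$ state variables. Thus doubling takes one variable, 5% growth takes 63, and no number suffices for $e^t$. The lower bounds allow arbitrary depth, real weights and exact arithmetic. One hidden $\tanh$ layer attains them.

## 1 Introduction

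The difficulty that sigmoidal neural networks (NNs) have with trends has been documented for two decades (Zhang and Qi, 2005). Toller et al. (2024) traced it to the *activation bottleneck*: a layer with bounded image, followed by Lipschitz layers, forces infinite error on every unbounded sequence. Other work describes sigmoidal NNs far from their training data (Ziyin et al., 2020; Dakhmouche and Gorji, 2025) and identifies the functions they approximate uniformly (van Nuland, 2024). In all of these results, the sigmoidal network has bounded output.

Toller et al. mention two ways to keep the bottleneck and still obtain unbounded forecasts. One is to append an inverse sigmoid. The other is to squash the data into a bounded range, which must then be undone at the output. Their reservations about both are numerical. We show that, for multi-step forecasts, an obstruction remains at infinite precision. It depends on the arithmetic of the growth factor, so a slow trend can be much harder than a fast one.

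This paper contributes: 1) A characterization of the trends that the repaired networks can forecast. 2) A lower bound on the state dimension for every algebraic growth factor. 3) A construction that meets the bound for every rational factor. 4) The corresponding characterization for one-step forecasts from true data.

Our tools come from valuation theory, and the closest mathematical results concern growth rates of maps. In dimension two, asymptotic attraction rates are algebraic integers of degree at most two (Favre and Jonsson, 2007; Shibata, 2026). Dang and Favre (2021) used Abhyankar's inequality to show that certain dynamical degrees are algebraic. We apply that inequality to a single orbit, together with a counting argument of Cutkosky et al. (2010). Single orbits turn out to behave differently from planar attraction rates: every algebraic rate above one occurs, including non-integers such as $3/2$. To our knowledge, both this characterization and the exact dimension formula are new.

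## 2 Theory

We first describe the networks and their targets, and then state the results. All proofs are in Appendix A.

### 2.1 Definitions

Time runs over $\mathbb N=\{0,1,\dots\}$. Let $\sigma(x)=1/(1+e^{-x})$ be the logistic sigmoid and $\tilde\sigma(u)=\log\frac{u}{1-u}$ its inverse. We write $S$ for the shift $(Sx)_t=x_{t+1}$ and $\|\cdot\|$ for the maximum norm. As in Toller et al., the error of a forecast $g$ on a sequence $x$ is
$$\varepsilon^\star_{x,g}=\sup_t|x_t-g_t|.$$

A map on $\mathbb R^d$ is *piecewise analytic* if every point has a neighborhood $V$, and finitely many real-analytic maps on $V$, such that the map agrees with one of them at each point of $V$. This class is closed under composition. It contains affine maps, products, $\tanh$, $\sigma$, ReLU, GELU and softmax.

**Definition 1 (Roll-out Forecaster).** A roll-out forecaster with $d$ state variables and $m$ inverse-sigmoid units is given by
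$$s_{t+1}=F(s_t),\qquad g_t=b+\sum_{i=1}^m w_i\,\tilde\sigma(\varphi_i(s_t)).$$
Here $F:\mathbb R^d\to\mathbb R^d$ and $\varphi_i:\mathbb R^d\to\mathbb R$ are piecewise analytic, $b,w_i\in\mathbb R$, the orbit $(s_t)$ is bounded, and $\varphi_i(s_t)\in(0,1)$ for all $i$ and $t$.

Boundedness of the orbit is the activation bottleneck. The maps, the weights and the initial state may all depend on the target.

The definition covers a GRU with $n$ units ($d=n$) and an LSTM with $n$ units ($d=2n$) that receive either no input or their own undecoded output. In the LSTM, bounded inputs keep the forget gates uniformly below one, so the cell state is bounded too. Our constructions use a simpler architecture.

**Definition 2 (Window Network).** A *$\tanh$ network* is a finite sum $N(z)=\sum_j\alpha_j\tanh(\langle\omega_j,z\rangle+\beta_j)$. A window network of length $d$ for a sequence $x$ uses such an $N$ to compute
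$$u_t=\sigma(x_t)\ \ (t<d),\qquad u_{t+d}=N(u_t,\dots,u_{t+d-1}),\qquad g_t=\tilde\sigma(u_t),$$
where all $u_t$ must lie in $(0,1)$.

This is the usual pipeline of transforming the data, iterating a model and transforming back. It is a roll-out forecaster with $d$ state variables and $m=1$.

**Definition 3 (Trend).** A trend is a real sequence $x_t=\sum_j c_j(t)\lambda_j^t$, with finitely many distinct *roots* $\lambda_j\in\mathbb C\setminus\{0\}$ and nonzero polynomials $c_j$. The root $\lambda_j$ is *growing* if $|c_j(t)\lambda_j^t|\to\infty$.

Trends include straight lines, polynomials, exponentials and seasonal patterns of growing amplitude.

**Definition 4 (State Cost).** For $\lambda>1$, the state cost $\kappa(\lambda)$ is the least $d$ for which a roll-out forecaster with $m=1$ has finite error on $x_t=\lambda^t$. If there is no such $d$, then $\kappa(\lambda)=\infty$.

For algebraic $\lambda>1$, let $P=\sum_{i=0}^r a_iX^i\in\mathbb Z[X]$ be its primitive minimal polynomial, with complex roots $\zeta_1,\dots,\zeta_r$. Put
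$$M(\lambda)=|a_r|\prod_{i=1}^r\max(\lambda,|\zeta_i|),\qquad L(\lambda)=\frac12\sum_{i=0}^r|a_i|\lambda^i .$$
The number $M(\lambda)$ is the Mahler measure of $P(\lambda X)$.

### 2.2 Results

Although the weights are real, the forecasts must obey approximate relations with integer coefficients.

**Lemma 1.** *For every roll-out forecaster and every $\ell\ge1$, there are a nonzero $Q\in\mathbb Z[X]$ of degree at most $md\ell$ and an infinite set $A\subseteq\mathbb N$ such that $(Q(S)g)_{t+i}$ is bounded over $t\in A$ and $0\le i<\ell$.*

Conversely, an integer relation can be turned into a network, even when its leading coefficient is not one.

**Lemma 2.** *Let $x_t\sim c\mu^t$ with $c>0$ and $\mu>1$. Suppose $Q(S)x=0$, where $Q=\sum q_iX^i\in\mathbb Z[X]$ and $q_0\ne0$. Let $d\ge1$ satisfy one of the following:*

- *(a) $\sum_i|q_i|\mu^i<2\mu^d$;*
- *(b) $Q=X^d-\sum_{i<d}n_iX^i$ with $n_i\in\mathbb N$.*

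*Then for every $\varepsilon>0$, some window network of length $d$ has $\varepsilon^\star_{x,g}<\varepsilon$ and $g_t-x_t\to0$.*

**Theorem 1.**

1. *A trend admits a roll-out forecaster with finite error if and only if all its growing roots are algebraic. In that case, the difference of two window networks suffices. If all its roots are algebraic, the error can be made arbitrarily small.*
2. *If a roll-out forecaster satisfies $g_{t+1}/g_t\to\lambda\in(1,\infty)$, then $\lambda$ is algebraic of degree at most $md$.*

By the second part, even the relative error on $e^t$ cannot tend to zero.

To find the cost of an algebraic factor, we count the elements of
$$\Sigma_\lambda=\Big\{\sum_k n_k\lambda^k:\ n_k\in\mathbb N,\text{ finitely many nonzero}\Big\}$$
in two ways.

**Lemma 3.** *If a roll-out forecaster with $m=1$ and $d$ state variables satisfies $g_{t+1}/g_t\to\lambda\in(1,\infty)$, then $|\Sigma_\lambda\cap[0,Y]|=O(Y^d)$ as $Y\to\infty$.*

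**Lemma 4.** *For every algebraic $\lambda>1$, there is $c_\lambda>0$ such that $|\Sigma_\lambda\cap[0,n^2\lambda^n]|\ge c_\lambda M(\lambda)^n$ for all large $n$.*

**Theorem 2.** *For every algebraic $\lambda>1$,*
$$\lceil\log_\lambda M(\lambda)\rceil\ \le\ \kappa(\lambda)\ \le\ \lceil\log_\lambda L(\lambda)\rceil .$$
*The lower bound applies to every forecaster with $m=1$ and $g_{t+1}/g_t\to\lambda$. Window networks achieve the upper bound with arbitrarily small error on $c\lambda^t$, for any given $c>0$.*

*The bounds are within a factor of two if $\lambda\ge2$. They coincide if the leading or the constant coefficient of $P$ has the opposite sign to all other nonzero coefficients. In particular, for coprime integers $p>q\ge1$,*
$$\boxed{\ \kappa(p/q)=\left\lceil\frac{\log p}{\log(p/q)}\right\rceil.\ }$$

Finally, consider the protocol used in the experiments of Toller et al., where each value is predicted from a window of true values.

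**Theorem 3.** *Let $x_t=c\lambda^t$ with $c>0$ and $\lambda>1$, and let $d\ge 1$. There is a piecewise analytic $N$ for which the one-step errors*
$$\tilde\sigma\big(N(\sigma(x_t),\dots,\sigma(x_{t+d-1}))\big)-x_{t+d}$$
*are defined and bounded if and only if $\lambda^d=\sum_{i<d}n_i\lambda^i$ for some $n_i\in\mathbb N$. In that case, $N$ can be a $\tanh$ network.*

## 3 Examples

**A straight line.** Take $s_0=1/2$ and $s_{t+1}=\tanh(s_t/2)$. Then $0<s_t\le2^{-t}$ and $s_{t+1}=\frac12s_t(1+O(s_t^2))$, so $2^ts_t$ has a positive limit. Hence $-\tilde\sigma(s_t)/\log2=t+O(1)$. One $\tanh$ unit and one inverse sigmoid therefore forecast a straight line.

**Growth by 50%.** Up to the reflection $u\mapsto1-u$, the squashed target is about $u_t=\exp(-(3/2)^t)$. The obvious rule $u_{t+1}=u_t^{3/2}$ is not analytic at zero. Our network instead imitates
$$u_{t+3}=u_{t+1}^2-u_t^3 .$$
The terms on the right have size $u_t^3$, while the left side has the smaller size $u_t^{27/8}$. On a suitable orbit they cancel to exactly the required order. This is possible because $(3/2)^3>3$. Since $(3/2)^2<3$, Theorem 2 rules out every forecaster with two state variables and $m=1$.

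**Other factors.** Theorems 1 and 2 give the following exact values.

| $\lambda$ | any integer $\ge2$ | $\frac{1+\sqrt5}{2}$ | $1.5$ | $1.2$ | $1.1$ | $1.05$ | $1.01$ | $e$ or $\pi$ |
|---|---|---|---|---|---|---|---|---|
| $\kappa(\lambda)$ | 1 | 2 | 3 | 10 | 26 | 63 | 464 | $\infty$ |

For instance, an LSTM with ten units and one inverse sigmoid cannot roll out 10% growth, whatever its weights.

## 4 Discussion

**Link to orders of convergence.** Suppose an orbit of a real-analytic map of $\mathbb R^d$ converges to $s_*$ without reaching it. Its order of convergence is $\lim_t\log\|s_{t+1}-s_*\|/\log\|s_t-s_*\|$, when this limit exists. Our lower bounds apply to a tail of the orbit with $\varphi(s)=\|s-s_*\|_2^2$, and Lemma 2 supplies matching orbits. Hence the finite orders above one are exactly the algebraic numbers above one. The order $p/q$ first occurs in dimension $\lceil\log p/\log(p/q)\rceil$.

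**How to avoid the obstruction.** A second inverse-sigmoid unit reduces the cost of every rational factor to at most four state variables. Put $\mu=p+q$. Lemma 2(a) with $Q=(X-\mu)(qX-p)$ generates $\mu^t+(p/q)^t$ with three variables, and Lemma 2(b) generates $\mu^t$ with one. By Theorem 1, extra units do not help with transcendental factors.

Those factors require leaving Definition 1. One can feed the decoded value back through a trainable weight, since $\tilde\sigma(\sigma(\lambda x))=\lambda x$. One can also decode with $1/u$ in place of $\tilde\sigma$ and iterate $u\mapsto u/\lambda$.

**Practical advice and limitations.** Like the theorem of Toller et al., our results concern an infinite horizon. The constructions use exact arithmetic, and we do not bound their hidden width. They show that the lower bounds are sharp, but they are fragile. For example, Theorem 3 shows that no window length predicts $(3/2)^t$ with bounded error from *true* squashed data, because $3/2$ is not an algebraic integer. The window network of length three succeeds by using its own small errors as memory. For exponential trends, it is better to keep an unbounded quantity inside the recurrence.

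We have not determined $\kappa(\lambda)$ for the algebraic numbers at which the two bounds in Theorem 2 differ.

## Appendix A: Proofs

We use the following standard facts.

- **(F1)** The real-analytic germs at a point of $\mathbb R^d$ form a Noetherian local domain of dimension $d$. Its maximal ideal consists of the germs vanishing at the point.
- **(F2)** Let $R$ be a Noetherian local domain. Let $v$ be a valuation of its fraction field that is nonnegative on $R$ and positive on its maximal ideal. Then the value group of $v$ spans a $\mathbb Q$-vector space of dimension at most $\dim R$ (Abhyankar, 1956).
- **(F3)** If $(R,\mathfrak m)$ is a Noetherian local ring, then $R/\mathfrak m^k$ has length $O(k^{\dim R})$ (Atiyah and Macdonald, 1969, Chapter 11).
- **(F4)** For every $K$, $\tanh$ networks approximate any smooth function on $\mathbb R^d$ arbitrarily well in $C^K([-1,1]^d)$ (Hornik, 1991, Theorem 3).

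For an integer polynomial $Q$, write $Q=Q^+-Q^-$, where $Q^\pm$ have nonnegative coefficients and no common monomial.

### A.1 Proof of Lemma 1

*We must find an integer relation among the shifts of $g$, up to bounded error.*

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. "Almost all $t$" means all $t$ in some member of $\mathcal U$. The bounded orbit has a limit $s_*$ along $\mathcal U$. Let $\mathcal O$ be the ring of analytic germs at $s_*$. For $f\in\mathcal O$, the value $f(s_t)$ is defined for almost all $t$ and tends to $f(s_*)$ along $\mathcal U$.

Each $\varphi_i\circ F^k$ is piecewise analytic. If a finite union of sets belongs to $\mathcal U$, then so does one of the sets. Hence there are $f_{i,k}\in\mathcal O$ with
$$\varphi_i(s_{t+k})=f_{i,k}(s_t)\quad\text{for almost all }t.\tag{1}$$

Let $V$ be the real vector space of sequences defined for almost all $t$, modulo those that are bounded on a member of $\mathcal U$. Call a class positive if it tends to $+\infty$ along $\mathcal U$. This orders $V$ totally.

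The germs with $f(s_t)=0$ for almost all $t$ form a prime ideal $\mathfrak q$. For $f\notin\mathfrak q$, put
$$v(f)=\big[\,t\mapsto-\log|f(s_t)|\,\big]\in V.$$
This depends only on $f$ modulo $\mathfrak q$, and $v(fh)=v(f)+v(h)$. The inequality $|f+h|\le2\max(|f|,|h|)$ gives $v(f+h)\ge\min(v(f),v(h))$. Also $v(f)\ge0$, with strict inequality if $f(s_*)=0$. By (F1) and (F2), applied to $\mathcal O/\mathfrak q$, the values of $v$ span a $\mathbb Q$-space $\Gamma\subseteq V$ of dimension at most $d$.

By (1),
$$[S^kg]=\sum_{i=1}^m w_i\big(v(1-f_{i,k})-v(f_{i,k})\big).$$
So every $[S^kg]$ lies in $W=\sum_iw_i\Gamma$, and $\dim_{\mathbb Q}W\le md$. The $md\ell+1$ vectors
$$\big([S^kg],\dots,[S^{k+\ell-1}g]\big)\in W^\ell,\qquad 0\le k\le md\ell,$$
therefore satisfy a nontrivial integer relation. Let $Q$ have the coefficients of this relation. For each $i<\ell$, the sequence $S^iQ(S)g$ is bounded on a member of $\mathcal U$. The intersection $A$ of these $\ell$ sets belongs to $\mathcal U$ and is thus infinite. ∎

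### A.2 Proof of Lemma 2

*We must turn an integer recurrence into a window network.* We solve for the errors backward from infinity, as in the Lyapunov–Perron method, and fit the finitely many early values by interpolation. The binomial in case (a) resembles those in generating sequences of valuations (see Cutkosky et al., 2010, Section 4).

**Step 1: approximation near zero.** For every smooth $f$, every $K\ge1$ and every $\delta>0$, some $\tanh$ network $G$ satisfies
$$|G(z)-f(z)|\le\delta\|z\|^K\quad\text{on }[-1,1]^d.\tag{2}$$

To see this, let $J$ send a function to its Taylor polynomial of degree less than $K$ at zero. By (F4), the image of the networks under $J$ is a dense subspace of a finite-dimensional space, hence the whole space. Choose a linear right inverse $I$ with values in the networks. If $G_n\to f$ in $C^K$, then $G_n+IJ(f-G_n)$ also tends to $f$ in $C^K$ and has the same Taylor polynomial as $f$. Taylor's theorem gives (2).

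**Step 2: the error equation.** We have $1-\sigma(x)=\sigma(-x)$, and $z\mapsto1-N(\mathbf 1-z)$ is a $\tanh$ network whenever $N$ is. So it suffices to construct an orbit that starts at $u_t=\sigma(-x_t)$ for $t<d$ and has $-\tilde\sigma(u_t)$ close to $x_t$.

Dividing $Q(S)x=0$ by $c\mu^t$ shows that $Q(\mu)=0$. Put $\rho=Q^+(\mu)=Q^-(\mu)$ and fix an integer $K>\rho$. In case (a) we have $\rho<\mu^d$, which forces $\deg Q<d$.

For $H=\sum_{i<d}h_iX^i$ with $h_i\in\mathbb N$, write $z^H=\prod_iz_i^{h_i}$. Define
$$B(z)=z^{Q^+}-z^{Q^-}\ \text{ in case (a)},\qquad B(z)=z^{Q^-}\ \text{ in case (b)}.$$

Let $U_t=(u_t,\dots,u_{t+d-1})$ and write $N=B+R$. Suppose that $u_j=\exp(-x_j+\xi_j)$ for $j\ge t$. Since $Q(S)x=0$, the equation $u_{t+d}=N(U_t)$ is equivalent to
$$\exp\big((Q(S)\xi)_t\big)=1+\eta_t,\qquad
\eta_t=\begin{cases}\big(u_{t+d}-R(U_t)\big)/U_t^{Q^-}&\text{in case (a)},\\[2pt] R(U_t)/U_t^{Q^-}&\text{in case (b)}.\end{cases}\tag{3}$$

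Uniformly over $|\xi_j|\le1$,
$$U_t^{Q^-}=e^{-(c\rho+o(1))\mu^t},\qquad u_{t+d}=e^{-(c\mu^d+o(1))\mu^t},\qquad\|U_t\|^K=e^{-(cK+o(1))\mu^t}.$$
Hence there are $\gamma>0$ and $T_0$, independent of $N$ and of such $\xi$, for which
$$t\ge T_0\ \text{ and }\ |R(U_t)|\le\|U_t\|^K\quad\Longrightarrow\quad|\eta_t|\le e^{-\gamma\mu^t}.\tag{4}$$

**Step 3: candidate orbits.** Since $q_0\neq0$, we can expand $1/Q(X)=\sum_{k\ge0}b_kX^k$, with $|b_k|\le\beta^{k+1}$ for some $\beta\ge1$. Put $\theta=1/(2\beta)$. Choose $T>\max(d,T_0)$ so large that:

1. $e^{-\gamma\mu^t}\le\theta^t/2$ for $t\ge T$;
2. $x_t\ge3$ and $x_t\ge x_j+3$ whenever $t\ge T-d$ and $j<t$;
3. $\theta^{t-1}+2e^{1-x_t}\le\varepsilon/2$ for $t\ge T$.

The set $E=\{(\xi_t)_{t\ge T}:|\xi_t|\le\theta^{t-1}\}$ is compact and convex in $\ell^\infty$. On $E$, norm convergence is the same as coordinatewise convergence. For $\xi\in E$, define
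$$u_t(\xi)=\sigma(-x_t)\ \ (t<T),\qquad u_t(\xi)=e^{-x_t+\xi_t}\ \ (t\ge T).$$
All these values lie in $(0,1)$. For $t\ge T$, the window $U_t(\xi)$ lies in the box $Z=\{z:\|z\|\le e^{1-x_T}\}$.

For $t<T$, let $C_t=\{U_t(\xi):\xi\in E\}$. We check that these compact sets are pairwise disjoint. Let $j<t<T$.

- If $t>T-d$, the first coordinates $\sigma(-x_j)$ and $\sigma(-x_t)$ differ by condition 2.
- If $t\le T-d$, both sets are single points. Were they equal, $x$ would be eventually periodic, because it satisfies a recurrence of order at most $d$. This contradicts $x_t\to\infty$.

Each $C_t$ is also disjoint from $Z$, since
$$\sigma(-x_t)\ge\sigma(3-x_T)\ge\tfrac12e^{3-x_T}>e^{1-x_T}.$$

**Step 4: fitting the early values.** For $j<T$, choose a smooth $\chi_j$ that equals one on $C_j$ and vanishes on $Z$ and on the other $C_t$. By (2), there are $\tanh$ networks $G,G_0,\dots,G_{T-1}$ with
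$$|G-B|\le\tfrac12\|z\|^K,\qquad|G_j-\chi_j|\le\tfrac1{12T}\|z\|^K\qquad\text{on }[-1,1]^d.$$
Set $N_\xi=G+\sum_{j<T}\alpha_j(\xi)G_j$, with the coefficients determined by
$$N_\xi(U_t(\xi))=u_{t+d}(\xi)\qquad(0\le t<T).\tag{5}$$

The matrix $(G_j(U_t(\xi)))_{t,j}$ of this linear system differs from the identity by at most $1/12$ in the row-sum norm. The right-hand sides $u_{t+d}-G(U_t)$ have absolute value at most $3$. So the solution exists, depends continuously on $\xi$, and satisfies $|\alpha_j(\xi)|\le6$. It follows that
$$|N_\xi(z)-B(z)|\le\|z\|^K\quad\text{on }Z.\tag{6}$$

**Step 5: the fixed point.** For $t\ge T$, define $\eta_t(\xi)$ by the formula in (3), with $R=N_\xi-B$. By (4), (6) and condition 1, we have $|\log(1+\eta_t(\xi))|\le\theta^t$. Put
$$\Phi(\xi)_t=\sum_{k\ge0}b_k\log\big(1+\eta_{t+k}(\xi)\big).$$
Then $|\Phi(\xi)_t|\le2\beta\theta^t=\theta^{t-1}$, so $\Phi$ maps $E$ into itself. It is continuous by dominated convergence. Schauder's theorem gives a fixed point $\xi$.

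Since $Q(X)\sum_kb_kX^k=1$, this fixed point satisfies (3) for every $t\ge T$. Together with (5), this shows that $u(\xi)$ is an exact orbit of the single network $N_\xi$.

The error is zero for $t<T$. For $t\ge T$,
$$|-\tilde\sigma(u_t)-x_t|=|-\xi_t+\log(1-u_t)|\le\theta^{t-1}+2e^{1-x_t}.$$
This is at most $\varepsilon/2$ and tends to zero. ∎

### A.3 Proof of Theorem 1

*We must show that algebraic growing roots are necessary and sufficient, and bound the degree of a limiting growth factor.*

**Necessity.** Suppose $x-g$ is bounded, and let $\lambda_j$ be a growing root. Apply Lemma 1 with $\ell=\sum_i(\deg c_i+1)$. Then $(Q(S)x)_{t+i}$ is bounded over $t\in A$ and $i<\ell$. The polynomial
$$H=\prod_{i\ne j}(X-\lambda_i)^{\deg c_i+1}$$
has degree less than $\ell$, so $H(S)Q(S)x$ is bounded on $A$.

Applied to $c(t)\lambda^t$, the operator $S-\alpha$ preserves the degree of $c$ if $\alpha\ne\lambda$ and lowers it if $\alpha=\lambda$. Suppose $Q(\lambda_j)\neq0$. Then
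$$(H(S)Q(S)x)_t=\tilde c(t)\lambda_j^t,\qquad\tilde c\ne0,\quad\deg\tilde c=\deg c_j.$$
This tends to infinity in modulus, a contradiction. Hence $Q(\lambda_j)=0$, and $\lambda_j$ is algebraic.

**Sufficiency.** Let $x'$ be the sum of the terms of $x$ with algebraic roots. It is real, because the nonreal terms come in conjugate pairs. By assumption, $x-x'$ is bounded. It is zero if all roots are algebraic.

A product $H\in\mathbb Z[X]$ of powers of minimal polynomials satisfies $H(S)x'=0$ and $H(0)\ne0$. Choose an integer $\mu\ge2$ larger than every $|\lambda_j|$. Both $\mu^t+x'_t$ and $\mu^t$ are asymptotic to $\mu^t$, and both are annihilated by $Q(S)$ for $Q=(X-\mu)H$. Lemma 2(a) applies to both when $d$ is large. Running the two window networks side by side and subtracting their outputs approximates $x'$ with arbitrarily small error.

**Part 2.** Apply Lemma 1 with $\ell=1$. Since $|g_t|\to\infty$, the quotient $(Q(S)g)_t/g_t$ tends to zero along $A$. It also tends to $Q(\lambda)$. Thus $Q(\lambda)=0$, with $\deg Q\le md$. ∎

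### A.4 Proof of Lemma 3

*We must bound the growth of $\Sigma_\lambda$ by the state dimension.*

The sequence $\tilde\sigma(\varphi_1(s_t))=(g_t-b)/w_1$ tends to $+\infty$ or to $-\infty$. Replacing $(\varphi_1,w_1)$ by $(1-\varphi_1,-w_1)$ if necessary, we may assume the latter. Then
$$y_t=-\log\varphi_1(s_t)=-(g_t-b)/w_1+o(1)$$
satisfies $y_t\to\infty$ and $y_{t+1}/y_t\to\lambda$.

With $\mathcal U$ and $\mathcal O$ as in A.1, define
$$\nu(f)=\lim_{\mathcal U}\frac{-\log|f(s_t)|}{y_t}\in[0,\infty]\qquad(f\in\mathcal O).$$
Then $\nu(1)=0$, $\nu(fh)=\nu(f)+\nu(h)$, and $\nu(f+h)\ge\min(\nu(f),\nu(h))$. By (1), $\nu(f_{1,k})=\lambda^k$. Taking products shows that every element of $\Sigma_\lambda$ is a value of $\nu$.

The set $\mathfrak p=\{f:\nu(f)>0\}$ is a prime ideal. Extend $\nu$ to the localization $R=\mathcal O_{\mathfrak p}$ by $\nu(f/h)=\nu(f)$ for $h\notin\mathfrak p$. By (F1), $R$ is a Noetherian local ring of dimension at most $d$. Its maximal ideal $\mathfrak m$ is finitely generated, so $\nu\ge\delta$ on $\mathfrak m$ for some $\delta\in(0,1]$.

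We now follow the argument of Cutkosky et al. (2010, Theorem 2.1). Let $\gamma_1<\dots<\gamma_n\le Y$ be values of $\nu$, and put $k=\lfloor Y/\delta\rfloor+1$. The ideals $I_j=\{f\in R:\nu(f)\ge\gamma_j\}$ form a strict chain
$$I_1\supsetneq I_2\supsetneq\dots\supsetneq I_n\supsetneq\mathfrak m^k,$$
because $\nu\ge k\delta>Y$ on $\mathfrak m^k$. Thus $n$ is at most the length of $R/\mathfrak m^k$, which is $O(Y^d)$ by (F3). ∎

### A.5 Proof of Lemma 4

*We must produce many distinct elements of $\Sigma_\lambda$.* We evaluate a large set of polynomials at $\lambda$ and bound the number of collisions by a volume.

Write $M=M(\lambda)$ and $C=\sum_i|a_i|$. For $n>r$, put $h=n-r$ and $Y=n\lambda^n$. Let $\mathcal A$ be the set of integer polynomials of degree less than $n$ whose $k$-th coefficient lies in $[0,n\lambda^{n-k}]$ for each $k$. Their values at $\lambda$ lie in $\Sigma_\lambda\cap[0,n^2\lambda^n]$, and
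$$|\mathcal A|\ge Y^n\lambda^{-n(n-1)/2}.\tag{7}$$

Fix $A_0\in\mathcal A$. By Gauss's lemma, the members of $\mathcal A$ with the same value at $\lambda$ have the form $A_0+PH$, with $H\in\mathbb Z[X]$ and $\deg H<h$. Identify polynomials with their coefficient vectors. Let $\Omega\subset\mathbb R^h$ be the union of the cubes $H+[0,1)^h$ over these $H$. The number of such members is then $\operatorname{vol}\Omega$.

As $H$ ranges over $\Omega$, the $k$-th coefficient of $PH$ stays in an interval of length
$$n\lambda^{n-k}+C\le(n+C)\lambda^{n-k}.$$
Substitute $\lambda X$ for $X$. This turns $\Omega$ into a set $\Omega'$ of volume $\lambda^{h(h-1)/2}\operatorname{vol}\Omega$. Let $D$ be the $n\times h$ matrix of multiplication by $P_\lambda(X)=P(\lambda X)$. Then $D\Omega'$ lies in an axis-parallel cube of side $(1+C/n)Y$.

Next we find a large minor of $D$. The distance from the column $X^iP_\lambda$ to the span of the earlier columns is the least Euclidean norm of $P_\lambda H$ over monic real $H$ of degree $i$. By Landau's inequality, the Euclidean norm of a polynomial is at least its Mahler measure. That measure is multiplicative and is at least one for monic $H$. Each distance is therefore at least $M$, and so
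$$\det(D^{\mathsf T}D)\ge M^{2h}.$$
There are $\binom nr\le n^r$ maximal minors. By the Cauchy–Binet formula, one of them has absolute value at least $M^hn^{-r}$.

Projecting $D\Omega'$ onto the corresponding $h$ coordinates gives
$$\operatorname{vol}\Omega\le e^C\,Y^h\,n^r\,M^{-h}\lambda^{-h(h-1)/2}.\tag{8}$$
This holds for every $A_0$. Dividing (7) by (8), the number of distinct values is at least
$$e^{-C}M^h\,Y^rn^{-r}\lambda^{-(h+(h+1)+\dots+(n-1))}\ \ge\ e^{-C}M^{n-r}.$$
The last step uses $Y^rn^{-r}=\lambda^{nr}$ and the fact that the exponent sums $r$ terms smaller than $n$. ∎

### A.6 Proof of Theorem 2

*We must prove the two bounds on $\kappa(\lambda)$ and compare them.* Write $M=M(\lambda)$ and $L=L(\lambda)$.

**Lower bound.** Finite error on $\lambda^t$ implies $g_{t+1}/g_t\to\lambda$. Under this weaker condition, Lemmas 3 and 4 give $M^n=O\big((n^2\lambda^n)^d\big)$. Taking $n$-th roots yields $M\le\lambda^d$.

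**Upper bound.** Since $P(\lambda)=0$, we have $L=P^+(\lambda)=P^-(\lambda)\ge\lambda$. Let $d=\lceil\log_\lambda L\rceil$. If $L<\lambda^d$, apply Lemma 2(a) to $c\lambda^t$ with $Q=P$.

If $L=\lambda^d$, both $P^+$ and $P^-$ have degree at most $d$, and one of them, say $H$, has smaller degree. Divide $X^d-H$ by the largest power of $X$ that divides it. The quotient vanishes at $\lambda$ and satisfies Lemma 2(b) with a length at most $d$.

**Comparison.** Expanding $P(\lambda X)$ in terms of its roots gives $2L\le2^rM$. Also $M\ge\lambda^r$. For $\lambda\ge2$, it follows that
$$\lceil\log_\lambda L\rceil<\log_\lambda M+r\le2\log_\lambda M.$$

Suppose the leading coefficient is the only one of its sign. Then $L=|a_r|\lambda^r=\sum_{i<r}|a_i|\lambda^i$. The triangle inequality excludes roots of modulus above $\lambda$, so $M=|a_r|\lambda^r=L$.

Suppose instead that the constant coefficient is the only one of its sign. Then $L=|a_0|=\sum_{i\ge1}|a_i|\lambda^i$. This excludes roots of modulus below $\lambda$, so $M=|a_r|\prod_i|\zeta_i|=|a_0|=L$.

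For $P=qX-p$, we obtain $M=L=p$. ∎

### A.7 Proof of Theorem 3

*We must characterize the factors that can be predicted one step ahead from true data.*

**Necessity.** Near zero, the function
$$f(z)=1-N\Big(\frac1{1+z_0},\dots,\frac1{1+z_{d-1}}\Big)$$
is piecewise analytic. Put $z(t)=(e^{-\lambda^ix_t})_{i<d}$. Bounded error implies
$$f(z(t))=\exp(-\lambda^dx_t+O(1)).\tag{9}$$

For infinitely many $t$, the value $f(z(t))$ is given by one absolutely convergent power series at zero. Grouping its terms gives
$$f(z(t))=\sum_\gamma\alpha_\gamma e^{-\gamma x_t},$$
where $\gamma$ ranges over the numbers $\sum_{i<d}n_i\lambda^i$ with $n_i\in\mathbb N$. Only finitely many of these numbers lie below any given bound. By (9), some $\alpha_\gamma$ is nonzero. Let $\gamma_0$ be the least such exponent. Absolute convergence gives $f(z(t))\sim\alpha_{\gamma_0}e^{-\gamma_0x_t}$ along these $t$. Comparing with (9) yields $\gamma_0=\lambda^d$.

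**Sufficiency.** Let $B(z)=\prod_{i<d}z_i^{n_i}$ and $U_t=(\sigma(-x_{t+i}))_{i<d}$. Then $0<B(U_t)<1/2$ and $-\log B(U_t)=x_{t+d}+O(1)$.

Fix an integer $K>\lambda^d$. The ratio $\|U_t\|^K/B(U_t)$ tends to zero and is therefore bounded. By (2) with small $\delta$, some $\tanh$ network $G$ satisfies
$$\tfrac12B(U_t)\le G(U_t)\le\tfrac32B(U_t)\qquad\text{for all }t.$$
Hence $G(U_t)\in(0,3/4)$ and $-\tilde\sigma(G(U_t))=x_{t+d}+O(1)$. The network $N(z)=1-G(\mathbf 1-z)$ has the required property. ∎
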